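# MULTI-VALUED QUASI-VARIATIONAL INEQUALITIES AND THE MODULUS OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-valued quasi-variational inequality of Kazmi, Bhat and Khan in a real uniformly smooth Banach space $E$ with $\dim E\ge2$. The operator is $\lambda$-Lipschitz and $\alpha$-strongly $g$-accretive, $g$ is a bi-Lipschitz bijection with distortion at most $1/\tau$, and the sunny nonexpansive retraction onto the constraint set is $\nu$-Lipschitz in the unknown. We prove that, in each such space, the largest bound on $\nu\lambda/\alpha$ that guarantees a solution is $\tau^2/\rho_E(\tau)$ up to absolute constants, where $\rho_E$ is the modulus of smoothness. Below an absolute multiple of this quantity, an algorithm with one retraction per step converges linearly. In $L^p$, $2\le p<\infty$, the largest bound valid for all $\tau$ is exactly $1/(p-1)$.

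*Mathematics Subject Classification.* 47H04, 47H06, 49J40, 46B20.

## 1. Introduction

Solvability theorems for quasi-variational inequalities without compactness or order structure usually require the constraint set to move slowly. The speed is measured by the Lipschitz constant $\nu$ of the projection onto that set with respect to the unknown, and the basic question is how large $\nu$ may be.

For an $\alpha$-strongly monotone, $\lambda$-Lipschitz operator in Hilbert space, Noor and Oettli [10] obtained the condition $\nu+\sqrt{1-\alpha^2/\lambda^2}<1$. Nesterov and Scrimali [8] improved it to $\nu\lambda<\alpha$. Wachsmuth [12] gave examples showing that conditions of this kind are sharp for translated sets.

In Banach spaces, Noor *et al.* [9] replaced projections by sunny nonexpansive retractions. Kazmi *et al.* [6] showed that the condition in [9] can never hold, and proved an existence and convergence theorem for a wider class of problems. Their theorem assumes $\rho_E(t)\le ct^2$. Its hypotheses also force the auxiliary mapping $g$ to have distortion below $4/3$, and $\nu$ to be at most quadratic in $\alpha/\lambda$; see Remark 3.1.

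In this paper we determine the order of the admissible range of $\nu$ in each uniformly smooth space. Theorem 3.2 gives existence, uniqueness and linear convergence in a range linear in $\alpha/\lambda$, with no power-type smoothness and no accretivity of $g$. Theorem 3.3 enlarges the range of convergence of the algorithm of [6] itself. Theorem 3.4 constructs unsolvable problems in every uniformly smooth space of dimension at least two, and shows that the range in Theorem 3.2 is optimal up to an absolute factor. In particular, a range independent of the distortion of $g$ exists if and only if $\rho_E(t)\le ct^2$ for some $c$.

## 2. Preliminaries

Throughout, $E$ is a real uniformly smooth Banach space with $\dim E\ge 2$. Thus its modulus of smoothness
$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=t\Big\}$$
satisfies $\rho_E(t)/t\to0$ as $t\to0$. The modulus is nondecreasing, and $t-1\le\rho_E(t)\le t$.

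We use the following standard facts; see [2,4]. The normalized duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is homogeneous and uniformly continuous on bounded sets. The space $E$ is reflexive, so every Lipschitz curve in $E$ is differentiable almost everywhere and is the integral of its derivative.

Let $CB(E)$ be the family of nonempty closed bounded subsets of $E$, with Hausdorff metric $H$. Let $T,A,S:E\to CB(E)$, $N:E^3\to E$ and $g:E\to E$ be given, together with nonempty closed convex sets $K(x)\subset E$. The problem MQVI of [6] asks for $x\in E$, $u\in T(x)$, $v\in A(x)$, $w\in S(x)$ with
$$g(x)\in K(x),\qquad \langle N(u,v,w),J(y-g(x))\rangle\ge0\quad\forall y\in K(x).\tag{1}$$

**Some special cases.** If $N$ does not depend on $w$ and $g$ is onto, (1) is the problem of [9]. If $E$ is a Hilbert space, $g=I$ and the data are single-valued, it is the problem of [8,10].

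**Definition 2.1.**

(a) A mapping $G:E\to E$ is *$k$-strongly accretive*, $k>0$, if $\langle Gx-Gy,J(x-y)\rangle\ge k\|x-y\|^2$ for all $x,y$.

(b) $N$ is *$\alpha$-strongly $g$-accretive* with respect to $T,A,S$, $\alpha>0$, if
$$\langle f-f',J(g(x)-g(x'))\rangle\ge\alpha\|x-x'\|^2$$
for all $x,x'$ and all $f\in N(T(x),A(x),S(x))$, $f'\in N(T(x'),A(x'),S(x'))$.

(c) A retraction $P_C$ of $E$ onto a closed convex set $C$ is *sunny* if $P_C(P_Cz+t(z-P_Cz))=P_Cz$ for all $z\in E$ and $t\ge0$.

(d) A vector $\zeta$ is *normal* to $C$ at $y\in C$ if $\langle\zeta,J(y-y')\rangle\ge0$ for all $y'\in C$.

**Definition 2.2.** Put $D(x,y)=\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle\ge0$. For $0\le\tau\le1$, let
$$\kappa_E(\tau)=\sup\Big\{\frac{D(x,y)}{\|y\|^2}:\ y\ne0,\ \|y\|\ge\tau\|x\|\Big\},\qquad c_E(\tau)=\sup_{t\ge\tau,\ t>0}\frac{\rho_E(t)}{t^2}.$$

Both functions are nonincreasing, and may be infinite at $0$. In a Hilbert space $\kappa_E\equiv1$. An inequality of Xu [13] states that $\kappa_{L^p}(0)\le p-1$ for $2\le p<\infty$.

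**Assumption 2.1.**

(a) $T,A,S$ are $H$-Lipschitz with constants $\mu,\eta,\sigma\ge0$. The mapping $N$ is Lipschitz in its three arguments with constants $\beta,\gamma,\xi\ge0$, and is $\alpha$-strongly $g$-accretive with respect to $T,A,S$. We put $\lambda=\beta\mu+\gamma\eta+\xi\sigma$.

(b) $g$ is onto, and $m\|x-y\|\le\|g(x)-g(y)\|\le\delta\|x-y\|$ for all $x,y$, where $m>0$. We put $\tau=m/\delta$.

(c) Each $K(x)$ is the range of a sunny nonexpansive retraction, and for some $\nu>0$,
$$\|P_{K(x)}z-P_{K(y)}z\|\le\nu\|x-y\|\qquad\forall x,y,z\in E.$$

**Lemma 2.1** ([4]). *Let $C$ be closed and convex. A mapping $P:E\to C$ is a sunny nonexpansive retraction onto $C$ if and only if $z-Pz$ is normal to $C$ at $Pz$ for every $z$. In that case $Pz$ is the only $y\in C$ at which $z-y$ is normal.*

**Lemma 2.2.** *Let $0\le\tau\le1$.*

(i) *For $x\neq0$, $\ \|x+y\|\le\|x\|+\langle y,Jx\rangle/\|x\|+2\|x\|\rho_E(\|y\|/\|x\|)$.*

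(ii) *$\max\{1,2c_E(\tau)\}\le\kappa_E(\tau)\le1+4c_E(\tau)\le8c_E(\tau)$. In particular $\kappa_E(\tau)\le1+4/\tau$ for $\tau>0$.*

(iii) *If $\kappa_E(\tau)<\infty$, then $D(x,y)\le\kappa_E(\tau)\max\{\|y\|,\tau\|x\|\}^2$ for all $x,y$.*

*Proof.* (i) follows from the definition of $\rho_E$ and the inequality $\|x-y\|\ge\|x\|-\langle y,Jx\rangle/\|x\|$.

(ii) For $\|x\|=1$ and $\|y\|=t$, part (i) gives
$$D(x,y)=(\|x+y\|-1)^2+2\big(\|x+y\|-1-\langle y,Jx\rangle\big)\le t^2+4\rho_E(t).\tag{2}$$
Also $D(0,y)=\|y\|^2$. Hence $1\le\kappa_E(\tau)\le1+4c_E(\tau)$. Moreover $c_E(\tau)\ge\rho_E(2)/4\ge1/4$. If $t\ge\tau$, then
$$\tfrac12(\|x+y\|+\|x-y\|)\le(1+\kappa_E(\tau)t^2)^{1/2}\le1+\tfrac12\kappa_E(\tau)t^2,$$
so $2c_E(\tau)\le\kappa_E(\tau)$.

(iii) The function $s\mapsto D(x,sy)$ is convex, nonnegative and zero at $0$, hence nondecreasing for $s\ge0$. If $0<\|y\|<\tau\|x\|$, compare $s=1$ with $s=\tau\|x\|/\|y\|$. The other cases are immediate. □

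**Lemma 2.3.** *Let $G:E\to E$ be $k$-strongly accretive and $l$-Lipschitz. For $\rho>0$, the mapping $I-\rho G$ is Lipschitz with constant $1-\rho k+2\rho_E(\rho l)$, which is less than $1$ for small $\rho$. Moreover, $G$ is bijective.*

*Proof.* The estimate follows from Lemma 2.2(i) and uniform smoothness. To solve $Gx=f$, apply the contraction principle to $x\mapsto x-\rho(Gx-f)$. □

The first assertion of the next lemma is a variant of an observation of He [5].

**Lemma 2.4.** *Under Assumption 2.1, the set $N(T(x),A(x),S(x))$ is a single point $F(x)$ for every $x$. The mapping $F$ is $\lambda$-Lipschitz, $\lambda>0$, and*
$$\|g(x)-g(y)\|\ge(\alpha/\lambda)\|x-y\|.\tag{3}$$
*For any $\rho>0$, a point $x$, with any $u\in T(x)$, $v\in A(x)$, $w\in S(x)$, solves (1) if and only if $g(x)=P_{K(x)}[g(x)-\rho F(x)]$.*

*Proof.* Denote the set by $\mathcal F(x)$. By (a), $\operatorname{dist}(f,\mathcal F(y))\le\lambda\|x-y\|$ for $f\in\mathcal F(x)$. Let $f,f'\in\mathcal F(x)$, and put $x_t=g^{-1}(g(x)+t(f'-f))$. As $t\downarrow0$ we have $x_t\to x$, so there are $f_t\in\mathcal F(x_t)$ with $f_t\to f$. Accretivity gives $\langle f_t-f',J(f'-f)\rangle\ge0$, and in the limit $f=f'$.

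Thus $F$ is single-valued and $\lambda$-Lipschitz. Then $\alpha\|x-y\|^2\le\lambda\|x-y\|\|g(x)-g(y)\|$, which gives $\lambda>0$ and (3). Finally, (1) says that $-F(x)$ is normal to $K(x)$ at $g(x)$, so Lemma 2.1 applies. □

The proof of the following lemma uses a device from [8]: a point is moved far out along a normal.

**Lemma 2.5.** *Let $P_C,P_{C'}$ be sunny nonexpansive retractions with $\sup_z\|P_Cz-P_{C'}z\|\le\varepsilon$. Let $\zeta$ be normal to $C$ at $y$, and $\zeta'$ normal to $C'$ at $y'$. For every $\varepsilon'>0$ there is $e\in E$ with $\|e\|\le\varepsilon$ and*
$$\langle\zeta-\zeta',J(y-y'+e)\rangle\ge-\varepsilon'.$$

*Proof.* Since $P_C(y+n\zeta)=y$, we have $P_{C'}(y+n\zeta)=y+e_n$ with $\|e_n\|\le\varepsilon$. Put $h_n=y-y'+e_n$. Normality to $C'$ at $y+e_n$ and at $y'$ gives
$$\langle n\zeta-e_n,Jh_n\rangle\ge0,\qquad\langle\zeta',Jh_n\rangle\le0.$$
Hence $\langle\zeta-\zeta',Jh_n\rangle\ge-\varepsilon(\|y-y'\|+\varepsilon)/n$. Take $n$ large. □

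**Lemma 2.6** (Stegall [11]). *Let $\Psi$ be a bounded continuous real function on the closed unit ball of a reflexive space, and let $\varepsilon>0$. There is a linear functional $\psi$ with $\|\psi\|\le\varepsilon$ such that $\Psi+\psi$ attains its maximum on the ball at a point to which every maximizing sequence converges in norm.*

## 3. Main results

In the following scheme the constraint set is evaluated at a running average of the iterates.

**Algorithm 3.1.** Fix $\rho>0$, $\theta\in(0,1]$ and $\epsilon\in(0,1)$. Starting from $z_0=x_0\in E$, $u_0\in T(x_0)$, $v_0\in A(x_0)$, $w_0\in S(x_0)$, compute
$$g(x_{n+1})=P_{K(z_n)}[g(x_n)-\rho N(u_n,v_n,w_n)],\qquad z_{n+1}=(1-\theta)z_n+\theta x_{n+1}.$$
Choose $u_{n+1}\in T(x_{n+1})$ with
$$\|u_{n+1}-u_n\|\le H(T(x_{n+1}),T(x_n))+\epsilon^{n+1}\|x_{n+1}-x_n\|,$$
and choose $v_{n+1}\in A(x_{n+1})$, $w_{n+1}\in S(x_{n+1})$ in the same way.

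**Algorithm 3.2** ([6, Algorithm 3.1]). This is the special case $\theta=1$, in which $z_n=x_n$.

We first recall the main result of [6], with its condition (12) in the form used in its proof.

**Theorem 3.1** ([6, Theorem 3.2]). *Suppose that $\rho_E(t)\le ct^2$, that Assumption 2.1(a),(c) hold, that $g$ is $\delta$-Lipschitz, and that $g-I$ is $k$-strongly accretive. If*
$$(\delta^2-2\rho\alpha+64c\rho^2\lambda^2)^{1/2}+\nu<\sqrt{2k+1},\tag{4}$$
*then Algorithm 3.2 converges strongly to a solution of (1).*

**Remark 3.1.** Here $g$ is $(1+k)$-strongly accretive, so by Lemma 2.3, Assumption 2.1(b) holds with $m=1+k\le\delta$. Put $Q=2\rho\alpha-64c\rho^2\lambda^2$. Since $\alpha\le\lambda\delta$ and $c\ge1/4$,
$$Q\le\frac{\alpha^2}{64c\lambda^2}\le\frac{\delta^2}{16}.$$
As $2k+1\le2\delta-1\le\delta^2$, condition (4) implies $\nu<\delta$, $\ \delta^2-Q<2\delta-1$ and $Q>\delta^2-(\delta-\nu)^2>\nu\delta$. It follows that
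$$\delta<\frac43,\qquad\tau>\frac34,\qquad\nu<\frac{\alpha^2}{64c\lambda^2\delta}\le\frac{\alpha}{64c\lambda}\le\frac{\delta}{64c}.\tag{5}$$

We now prove the main result.

**Theorem 3.2.** *Let Assumption 2.1 hold, and suppose that*
$$L:=6\,\kappa_E(\tau)\,\frac{\nu\lambda}{\alpha}<1.\tag{6}$$
*Then (1) has a solution, and its first component $x^*$ is unique. Choose $\rho>0$ so small that $q:=1-\rho\alpha/\delta^2+2\rho_E(\rho\lambda/m)<1$, and let $0<\theta\le\tau(1-L)(1-q)/10$. Then the sequence $(x_n,u_n,v_n,w_n)$ of Algorithm 3.1 converges strongly to a solution of (1), with error $O\big((1-\theta(1-L)/2)^n\big)$.*

*Proof.* The mapping $G=F\circ g^{-1}$ is $(\alpha/\delta^2)$-strongly accretive and $(\lambda/m)$-Lipschitz. By Lemma 2.3, for each $z$ the mapping $y\mapsto P_{K(z)}(y-\rho Gy)$ is a $q$-contraction. Write its fixed point as $g(\Sigma(z))$. Then $-F(\Sigma(z))$ is normal to $K(z)$ at $g(\Sigma(z))$, and $x$ solves (1) exactly when $x=\Sigma(x)$. Assumption 2.1(c) gives
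$$\|g(\Sigma(z))-g(\Sigma(z'))\|\le\frac{\nu}{1-q}\|z-z'\|,$$
so $\Sigma$ is Lipschitz. Steps 1 and 2 show that its Lipschitz constant is at most $L$. In these two steps we may assume $m\ge\alpha/\lambda$, by (3) and because $\kappa_E$ is nonincreasing. Put $\kappa=\kappa_E(\tau)$.

*Step 1: differentiation along a curve of solutions.* Fix $z\ne z'$ and put $\varepsilon=\nu\|z'-z\|$. For $t\in[0,1]$ let
$$z(t)=z+t(z'-z),\quad x(t)=\Sigma(z(t)),\quad y(t)=g(x(t)),\quad f(t)=F(x(t)).$$
These curves are Lipschitz. Fix $t\in(0,1)$ at which the derivatives $\dot x,\dot y,\dot f$ all exist.

For large $n$, apply Lemma 2.5 to $K(z(t))$ and $K(z(t-1/n))$, with normals $-f(t)$ and $-f(t-1/n)$. It gives $e_n$ with $\|e_n\|\le\varepsilon$ and
$$\big\langle f(t)-f(t-\tfrac1n),\,J\big(y(t)-y(t-\tfrac1n)+\tfrac1ne_n\big)\big\rangle\le n^{-3}.$$
Put $h_n=\dot y+e_n$. Multiplying by $n^2$ and using the uniform continuity of $J$ on bounded sets, we get
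$$\langle\dot f,Jh_n\rangle\le o(1).\tag{7}$$

Define
$$\hat x_n=g^{-1}(y(t)+e_n/n),\qquad d_n=n(\hat x_n-x(t)),\qquad r_n=n(F(\hat x_n)-f(t)).$$
Then $\|d_n\|\le\varepsilon/m$ and $\|r_n\|\le\lambda\varepsilon/m$. For each fixed real $s$, of either sign,
$$\begin{aligned}
n\big(\hat x_n-x(t-s/n)\big)&=s\dot x+d_n+o(1),\\
n\big(g(\hat x_n)-y(t-s/n)\big)&=s\dot y+e_n+o(1),\\
n\big(F(\hat x_n)-f(t-s/n)\big)&=s\dot f+r_n+o(1).
\end{aligned}$$
Strong $g$-accretivity therefore yields
$$\langle s\dot f+r_n,J(s\dot y+e_n)\rangle\ge\alpha\|s\dot x+d_n\|^2-o(1).\tag{8}$$
Pass to a subsequence along which $\|\dot x+d_n\|\to\Delta$. Taking $s=1$ and using the Lipschitz bounds, we have
$$\|\dot f+r_n\|\le\lambda\Delta+o(1),\qquad\|h_n\|\le\delta\Delta+o(1),\qquad\|\dot x\|\le\Delta+\varepsilon/m.\tag{9}$$

*Step 2: the bound on the derivative.* We claim that
$$\Delta\le\frac{2\varepsilon}m+\frac{3\kappa\lambda\varepsilon}\alpha.\tag{10}$$
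Put $M=m\Delta/(2\varepsilon)$. If $M\le1$ the claim is clear, so let $M>1$. Set
$$k_n=\dot f-(M-1)r_n,\qquad l_n=-Me_n+\frac m{3\lambda}k_n.$$
By (7), and (8) with $s=1$, we have $\langle r_n,Jh_n\rangle\ge\alpha\Delta^2-o(1)$. Using (7) again,
$$\langle k_n,Jh_n\rangle\le-(M-1)\alpha\Delta^2+o(1).\tag{11}$$
On the other hand, (8) with $s=-1/(M-1)$, multiplied by $(M-1)^2$, gives
$$\langle k_n,J(h_n-Me_n)\rangle\ge-o(1).$$
Applying the inequality $D\ge0$ first at $h_n-Me_n$ and then at $h_n$, we obtain
$$\|h_n+l_n\|^2\ge\|h_n-Me_n\|^2-o(1)\ge\|h_n\|^2-2M\langle e_n,Jh_n\rangle-o(1).$$
Together with (11), this shows that
$$D(h_n,l_n)\ge-\frac{2m}{3\lambda}\langle k_n,Jh_n\rangle-o(1)\ge\frac{2m}{3\lambda}(M-1)\alpha\Delta^2-o(1).\tag{12}$$

By (9), $\|k_n\|\le\|\dot f+r_n\|+M\|r_n\|\le\frac32\lambda\Delta+o(1)$. Hence $\|l_n\|\le m\Delta+o(1)$. Also $\tau\|h_n\|\le m\Delta+o(1)$. So Lemma 2.2(iii) gives
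$$D(h_n,l_n)\le\kappa m^2\Delta^2+o(1).$$
Comparison with (12) gives $M-1\le3\kappa\lambda m/(2\alpha)$, which is (10).

Since $1/m\le\lambda/\alpha$ and $\kappa\ge1$, (9) and (10) yield
$$\|\dot x\|\le\frac{3\varepsilon}m+\frac{3\kappa\lambda\varepsilon}\alpha\le L\|z'-z\|$$
for almost every $t$. Integration shows that $\Sigma$ is $L$-Lipschitz. By (6), it has a unique fixed point $x^*$.

*Step 3: convergence.* Put $a_n=\|g(x_n)-g(\Sigma(z_n))\|$ and $b_n=\|z_n-x^*\|$. The contraction property gives $\|g(x_{n+1})-g(\Sigma(z_n))\|\le qa_n$. Hence
$$\|x_{n+1}-x^*\|\le a_n/m+Lb_n,\qquad\|z_{n+1}-z_n\|\le\theta(a_n/m+2b_n).\tag{13}$$
As $g\circ\Sigma$ is $\delta$-Lipschitz, it follows that
$$b_{n+1}\le(1-\theta(1-L))b_n+\theta a_n/m,\qquad a_{n+1}\le qa_n+\delta\theta(a_n/m+2b_n).$$
With $\omega=(1-L)/(4\delta)$, we obtain
$$b_{n+1}+\omega a_{n+1}\le\Big(1-\frac{\theta(1-L)}2\Big)b_n+\Big(q+\frac{5\theta}{\tau(1-L)}\Big)\omega a_n.$$
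By the choice of $\theta$, the last bracket is at most $(1+q)/2\le1-\theta(1-L)/2$. With (13), this proves the stated rate for $x_n$.

Next, $\|u_{n+1}-u_n\|\le(\mu+1)\|x_{n+1}-x_n\|$, so $u_n$ converges at the same rate to some $u$. Since
$$\operatorname{dist}(u,T(x^*))\le\|u-u_n\|+\mu\|x_n-x^*\|\to0,$$
we have $u\in T(x^*)$. The sequences $v_n$ and $w_n$ are treated in the same way, and Lemma 2.4 finishes the proof. □

The next result concerns the algorithm of [6] without averaging.

**Theorem 3.3.** *Let Assumption 2.1 hold. For $\rho>0$ put $\tau_0=\min\{\nu,\rho\lambda\}/(\delta+\nu)$, and suppose that*
$$\kappa_E(\tau_0)(\nu^2+\rho^2\lambda^2)<2\rho\alpha.\tag{14}$$
*Then (1) has a solution with unique first component, and Algorithm 3.2 converges linearly to a solution. In particular, this holds with $\rho=\nu/\lambda$ whenever $\kappa_E(0)\nu\lambda<\alpha$.*

*Proof.* Put $\kappa=\kappa_E(\tau_0)$ and $\omega=2\rho\alpha-\kappa(\nu^2+\rho^2\lambda^2)>0$. For $x,x'\in E$ let $d=\|x-x'\|$ and
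$$z=g(x)-\rho F(x),\quad z'=g(x')-\rho F(x'),\quad r=z-z',\quad h=P_{K(x)}z-P_{K(x')}z'.$$
Since $\tau_0\delta d\le\rho\lambda d$, Lemma 2.2(iii) and (14) give
$$\|r\|^2\le\|g(x)-g(x')\|^2-(2\rho\alpha-\kappa\rho^2\lambda^2)d^2\le\delta^2d^2.\tag{15}$$
Apply Lemma 2.5 to the normals $z-P_{K(x)}z$ and $z'-P_{K(x')}z'$. It gives $h_n=h+e_n$ with $\|e_n\|\le\nu d$ and
$$\langle h,Jh_n\rangle\le\langle r,Jh_n\rangle+o(1).$$
Then $\|h_n\|^2\le(\delta+\nu)d\|h_n\|+o(1)$, so $\tau_0\|h_n\|\le\nu d+o(1)$. By Lemma 2.2(iii) again,
$$\begin{aligned}
\|h\|^2&\le\|h_n\|^2-2\langle e_n,Jh_n\rangle+\kappa\nu^2d^2+o(1)\\
&=2\langle h,Jh_n\rangle-\|h_n\|^2+\kappa\nu^2d^2+o(1)\\
&\le\|r\|^2+\kappa\nu^2d^2+o(1).
\end{aligned}$$
With (15), this gives $\|h\|^2\le(1-\omega/\delta^2)\|g(x)-g(x')\|^2$. Thus $g(x)\mapsto P_{K(x)}[g(x)-\rho F(x)]$ is a contraction of $E$. The conclusion follows from Lemma 2.4 and the last paragraph of the preceding proof. □

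**Remark 3.2.** Under the hypotheses of Theorem 3.1, Lemma 2.2(ii) gives $\kappa_E\le8c$. So (5) implies (6). Also
$$8c(\nu^2+\rho^2\lambda^2)\le\nu\delta+64c\rho^2\lambda^2<2\rho\alpha,$$
so (14) holds for the same $\rho$. Hence Theorem 3.3 contains Theorem 3.1.

We turn to sharpness. The use of Lemma 2.6 to make an operator attain an end point of its numerical range follows Acosta and Payá [1].

**Theorem 3.4.**

(a) *For every uniformly smooth $E$ with $\dim E\ge2$ and every $\tau\in(0,1]$, there is a problem (1) on $E$ that has no solution and satisfies Assumption 2.1 with $m/\delta=\tau$ and*
$$\kappa_E(\tau)\,\nu\lambda<4\cdot10^4\,\alpha.$$

(b) *Let $E=L^p$, $2\le p<\infty$, with $\dim E\ge2$, and let $C>1$. There is a problem (1) on $E$ that has no solution and satisfies Assumption 2.1, for some $m$ and $\delta$, with $(p-1)\nu\lambda<C\alpha$.*

*Proof. Step 1: an accretive operator that degenerates in one direction.* Let $a,b$ be unit vectors with $a^*(b)=0$, where $a^*=Ja$. The function $\varphi(r)=\|a+rb\|$ is convex, with $\varphi(0)=1$, $\varphi'(0)=0$ and $|\varphi'|\le1$. For $s>0$ define
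$$\Psi(y)=|a^*(y)|+s\,a^*(y)\frac{\langle b,Jy\rangle}{\|y\|},\qquad\Psi(0)=0.$$
This function is continuous, even and positively homogeneous. Evaluation at $(a+rb)/\varphi(r)$ shows that its supremum $W_0$ on the unit ball satisfies
$$W_0\ge\frac{1+s\varphi'(r)}{\varphi(r)}\qquad(r\ge0).\tag{16}$$
In Steps 3 and 4 we shall have $W_0>1$. Take $0<\varepsilon<W_0-1$.

Lemma 2.6 gives $\psi$ with $\|\psi\|\le\varepsilon$ and a maximizer $y_0$ of $\Psi+\psi$. Let $W$ be the maximum. By evenness, $W$ is also the maximum of $\Psi+|\psi|$, so $W\ge W_0$. By homogeneity, $\|y_0\|=1$. Replacing $(y_0,\psi)$ by $(-y_0,-\psi)$ if necessary, we may assume $a^*(y_0)\ge0$. With $\chi=\langle b,Jy_0\rangle$,
$$W=a^*(y_0)(1+s\chi)+\psi(y_0).\tag{17}$$
Consequently $a^*(y_0)>0$ and
$$s\chi\ge W_0-1-\varepsilon>0.\tag{18}$$

Define the linear operator
$$G_0y=Wy-a^*(y)(y_0+sb)-\psi(y)y_0.$$
Then $\|G_0\|\le2(1+s+\varepsilon)$, and $\langle G_0y_0,Jy_0\rangle=0$ by (17). For $\|y\|=1$,
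$$\langle G_0y,Jy\rangle\ge W-\Psi(y)-|\psi(y)|\ge0.$$
Since maximizing sequences for $\Psi+\psi$ converge to $y_0$, we also have:

$(*)$ On the unit sphere, outside any neighbourhood of $\{y_0,-y_0\}$, the function $\langle G_0y,Jy\rangle$ is bounded below by a positive constant.

Put $e=b-\chi y_0$. Then $\langle e,Jy_0\rangle=0$ and $\|e\|\le1+\chi\le2$. Direct calculation using (17) gives
$$G_0y_0=-s\,a^*(y_0)e,\qquad\Gamma:=\langle G_0e,Jy_0\rangle=\chi W-\psi(b)\ge\chi-\varepsilon.\tag{19}$$

*Step 2: problems without a solution.* Suppose $\Gamma>0$, and put $G_n=G_0+n^{-1}I$. Suppose that $R_n$ are linear isomorphisms of $E$ converging in norm to an operator $R$ with $Ry_0\neq0$, and that
$$\|G_ny\|\le\lambda\|R_ny\|\qquad\forall y\in E.\tag{20}$$
Take $g=R_n^{-1}$, $T(x)=\{G_ng(x)\}$, $A(x)=S(x)=\{0\}$ and $N(u,v,w)=u$. Assumption 2.1(a) holds with $\lambda$ and
$$\alpha_n=\inf_{\|y\|=1}\frac{\langle G_0y,Jy\rangle+1/n}{\|R_ny\|^2}>0.$$
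Split this infimum into a small neighbourhood of $\pm y_0$ and its complement. By $(*)$,
$$\liminf_n n\alpha_n\ge\|Ry_0\|^{-2}.$$

Let $h_n=y_0-e/(n\Gamma)$. Then $h_n\neq0$ and $\langle G_nh_n,Jy_0\rangle=0$. Choose $\ell_n\in E^*$ with $\ell_n(R_nh_n)=1$ and $\|\ell_n\|=1/\|R_nh_n\|$. Define
$$K(x)=(1+\ell_n(x))h_n+\mathbb Ry_0,\qquad P_{K(x)}z=\langle z,Jy_0\rangle y_0-\frac{1+\ell_n(x)}{n\Gamma}\,e.$$
Since $\langle z-P_{K(x)}z,Jy_0\rangle=0$, Lemma 2.1 shows that $P_{K(x)}$ is a sunny nonexpansive retraction onto $K(x)$. Assumption 2.1(c) holds with $\nu_n=\|e\|/(n\Gamma\|R_nh_n\|)$. Therefore
$$\limsup_n\frac{\nu_n\lambda}{\alpha_n}\le\frac{\lambda\|Ry_0\|\,\|e\|}{\Gamma}.\tag{21}$$

Suppose that $x$ solves (1). Then $g(x)=(1+\ell_n(x))h_n+ry_0$ for some real $r$. Since $K(x)$ is a line,
$$0=\langle G_ng(x),Jy_0\rangle=r/n.$$
Thus $x=(1+\ell_n(x))R_nh_n$. Applying $\ell_n$ gives $\ell_n(x)=1+\ell_n(x)$, which is impossible. So none of these problems has a solution.

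*Step 3: proof of (a).* Put $\kappa=\kappa_E(\tau)$. We first choose $a,b$ and $t\in[\tau,1]$ so that
$$\varphi'(4t)\ge\kappa t/18.\tag{22}$$
If $\kappa\le9$, take $t=1$ and any admissible $a,b$. Then $\varphi'(4)\ge(\varphi(4)-1)/4\ge1/2$, so (22) holds.

If $\kappa>9$, there are a unit vector $a$ and a vector $y$ with $t=\|y\|\ge\tau$ and
$$D(a,y)>\max\{9,\kappa/2\}\,t^2.$$
By (2), $t<1/2$. Write $y=r_1a+r_2b$, where $r_1=a^*(y)$, $r_2\ge0$ and $b$ is a unit vector in $\ker a^*$. Then $|r_1|\le t$ and $r_2\le2t$. By convexity,
$$\|a+y\|-1-r_1=(1+r_1)\Big(\varphi\Big(\frac{r_2}{1+r_1}\Big)-1\Big)\le2t\varphi'(4t).$$
The identity in (2) now gives $4t\varphi'(4t)\ge D(a,y)-t^2\ge\frac89D(a,y)\ge\frac49\kappa t^2$. This proves (22).

Take $s=8t$ and put $X=4t\varphi'(4t)\in(0,4]$. Since $\varphi(4t)\le1+X$, (16) gives
$$W_0\ge\frac{1+2X}{1+X}\ge1+\frac X5.$$
By (18), (19) and (22), $\Gamma\ge\kappa t/180-\varepsilon/(8t)-\varepsilon$. Choose $\varepsilon\le1/4$ so small that $\Gamma\ge\kappa t/190$.

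For $n\ge2$ we have $\|G_n\|\le19$. Put
$$R_n=tI+\frac{1-t}{19}G_n.$$
This operator is $t$-strongly accretive, hence invertible, and $t\|y\|\le\|R_ny\|\le\|y\|$. So $g=R_n^{-1}$ satisfies Assumption 2.1(b) with $m=1$ and $\delta=1/\tau$. Furthermore,
$$\tfrac1{19}\|G_ny\|\le\|R_ny-ty\|+t\|y\|\le3\|R_ny\|,$$
so (20) holds with $\lambda=57$. By (19),
$$0<\lambda\|Ry_0\|\le57t+3\|G_0y_0\|\le105t.$$
The right-hand side of (21) is thus at most $105\cdot2\cdot190/\kappa=39900/\kappa$. Taking $n$ large proves (a).

*Step 4: proof of (b).* Put $\kappa=p-1$. Let $f_1,f_2$ be disjointly supported unit vectors, and take $a=2^{-1/p}(f_1+f_2)$ and $b=2^{-1/p}(f_1-f_2)$. Then $a^*(b)=0$ and
$$\varphi(r)=\Big(\frac{|1+r|^p+|1-r|^p}2\Big)^{1/p}=1+\frac\kappa2r^2+O(r^4),\qquad\varphi'(r)=\kappa r+O(r^3).$$
Let $s$ be small and $\varepsilon=s^3$. By (16) with $r=s$,
$$W\ge W_0\ge1+\kappa s^2/2-O(s^4).$$
Since $\kappa_{L^p}(0)\le\kappa$,
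$$a^*(y_0)^2\le\|y_0-(\chi/\kappa)b\|^2\le1-\chi^2/\kappa.$$
So (17) gives $W\le1+s\chi-\chi^2/(2\kappa)+s^3$. The two bounds on $W$ imply $(\chi-\kappa s)^2=O(s^3)$. Hence $\chi/s\to\kappa$ as $s\to0$, and $\Gamma>0$ for small $s$.

Take $R_n=G_n$, which is invertible by Lemma 2.3, and $\lambda=1$. By (19), $Ry_0=G_0y_0\ne0$, and the right-hand side of (21) is at most
$$\frac{s(1+\chi)^2}{\chi-s^3}\longrightarrow\frac1\kappa\qquad(s\to0).$$
Taking $s$ small and then $n$ large proves (b). □

For $\tau\in(0,1]$, let $\Theta_E(\tau)$ be the supremum of the numbers $\Theta$ with the following property: every problem (1) on $E$ that satisfies Assumption 2.1 with $m/\delta=\tau$ and $\nu\lambda<\Theta\alpha$ has a solution.

**Corollary 3.1.** *There are absolute constants $C_1,C_2>0$ such that, for every uniformly smooth $E$ with $\dim E\ge2$ and every $\tau\in(0,1]$,*
$$C_1\frac{\tau^2}{\rho_E(\tau)}\le\Theta_E(\tau)\le C_2\frac{\tau^2}{\rho_E(\tau)}.$$
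*In particular, $\inf_\tau\Theta_E(\tau)>0$ if and only if $\rho_E(t)\le ct^2$ for some $c$.*

*Proof.* Theorems 3.2 and 3.4(a) give
$$\frac1{6\kappa_E(\tau)}\le\Theta_E(\tau)\le\frac{4\cdot10^4}{\kappa_E(\tau)}.$$
By Lemma 2.2(ii), $2c_E(\tau)\le\kappa_E(\tau)\le8c_E(\tau)$. Figiel [3] proved that $\rho_E(t)/t^2\le C\rho_E(\tau)/\tau^2$ for $0<\tau\le t$, with an absolute constant $C$. Hence $c_E(\tau)$ lies between $\rho_E(\tau)/\tau^2$ and $C\rho_E(\tau)/\tau^2$. □

**Corollary 3.2.** *Let $E=L^p$ with $\dim E\ge2$.*

(a) *If $1<p\le2$, then $\Theta_E(\tau)$ lies between two positive absolute multiples of $\tau^{2-p}$.*

(b) *If $2\le p<\infty$, then $\inf_\tau\Theta_E(\tau)=1/(p-1)$. Under Assumption 2.1 and the condition $(p-1)\nu\lambda<\alpha$, Algorithm 3.2 with $\rho=\nu/\lambda$ converges linearly to a solution of (1).*

*Proof.* Part (a) follows from Corollary 3.1 and the formula $\rho_E(t)=(1+t^p)^{1/p}-1$ of [7]. Part (b) follows from Theorem 3.3, Theorem 3.4(b) and the bound $\kappa_{L^p}(0)\le p-1$. □

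**Remark 3.3.**

(a) In Hilbert space with $g=I$, the existence and uniqueness part of Theorem 3.3 is the result of [8].

(b) The constants $6$ and $4\cdot10^4$ have not been optimized. Sharpness refers to the class described by Assumption 2.1. In the examples of Theorem 3.4, the constant $\alpha$ is small, and $g$ is a linear isomorphism that is not claimed to be accretive.

## References

[1] M.D. Acosta and R. Payá, 'Numerical radius attaining operators and the Radon–Nikodým property', *Bull. London Math. Soc.* **25** (1993), 67-73.

[2] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence 2000.

[3] T. Figiel, 'On the moduli of convexity and smoothness', *Studia Math.* **56** (1976), 121-155.

[4] K. Goebel and S. Reich, Uniform Convexity, Hyperbolic Geometry and Nonexpansive Mappings, Marcel Dekker, New York 1984.

[5] X. He, 'On ϕ-strongly accretive mappings and some set-valued variational problems', *J. Math. Anal. Appl.* **277** (2003), 504-511.

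[6] K.R. Kazmi, M.I. Bhat and F.A. Khan, 'A class of multi-valued quasi-variational inequalities', *J. Nonlinear Convex Anal.* **6** (2005), 487-495.

[7] J. Lindenstrauss, 'On the modulus of smoothness and divergent series in Banach spaces', *Michigan Math. J.* **10** (1963), 241-252.

[8] Yu. Nesterov and L. Scrimali, 'Solving strongly monotone variational and quasi-variational inequalities', *Discrete Contin. Dyn. Syst.* **31** (2011), 1383-1396.

[9] M.A. Noor, A. Moudafi and B. Xu, 'Multivalued quasi variational inequalities in Banach spaces', *J. Inequal. Pure Appl. Math.* **3**(3) (2002), Article 36.

[10] M.A. Noor and W. Oettli, 'On general nonlinear complementarity problems and quasi-equilibria', *Le Matematiche* **49** (1994), 313-331.

[11] C. Stegall, 'Optimization of functions on certain subsets of Banach spaces', *Math. Ann.* **236** (1978), 171-176.

[12] G. Wachsmuth, 'Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control', *Calc. Var. Partial Differential Equations* **59** (2020); arXiv:1909.02934.

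[13] H.-K. Xu, 'Inequalities in Banach spaces with applications', *Nonlinear Anal.* **16** (1991), 1127-1138.
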